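# A Short Convergence Proof for Dictionary Learning with the Majorization Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yaghoobi, Blumensath and Davies showed that dictionary learning by block majorization either converges to a fixed point or approaches a continuum of fixed points. This paper gives a short, self-contained proof. We assume a compact convex set of dictionaries, nonnegative convex penalties with a coercive sparsity measure, an essentially periodic order of updates, and majorization constants that are bounded above and away from zero. These assumptions include the original setting, in which the constants are fixed. The proof uses one known inequality twice. Comparing an update with the current iterate shows that the steps vanish. Comparing it with an arbitrary competitor shows that every accumulation point minimizes the true objective in each block. No subdifferential, limiting subproblem or convergence theorem for point-to-set maps is needed.**

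***Index Terms*—Dictionary Learning, Majorization Methods, Block Relaxation Methods, Three-Point Inequality, Convergence Analysis**

## I. Introduction

Sparse approximation describes a signal by a few columns of a matrix, called a dictionary. When no good dictionary is known in advance, one can be fitted to training data [2]–[4]. The fitting problem is not convex, and most algorithms work on the dictionary and the coefficients in turn. It is then natural to ask what the iterates approach, and whether either block could still be improved there.

Yaghoobi, Blumensath and Davies [1] answered this question for an algorithm in which each step minimizes a majorizing function over one block. Their main theorem [1, Proposition B.3] states that the iterates converge to a fixed point or approach a continuum of accumulation points, and that each accumulation point minimizes the surrogate in both blocks. They conclude that its coefficients are optimal for its dictionary, and conversely. Their proof rests on a general theory of point-to-set maps. Later analyses are more direct, but they reach this conclusion through a limiting subproblem and its optimality condition.

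*Contributions of the paper*

We prove the whole theorem, including optimality for the true objective, under Hypotheses II.1 below. These ask for a compact convex admissible set, convex penalties, bounded iterates through a coercive sparsity measure, essentially periodic updates, and constants in a compact subinterval of $(0,\infty)$. The constants may vary between steps and may equal the squared spectral norms that they have to dominate.

The simplification is that the inequality which gives descent already gives optimality, provided that its comparison point is left free. The second half of the usual argument then becomes a single substitution. The inequality and the topological lemma that we use are both known. They are credited in Section II-C and proved in full in Section III.

*Organization of the paper*

Section II defines the algorithm and reviews earlier proofs. Section III contains the complete proof. Section IV compares it with the shortest earlier argument known to us and discusses the constants. Appendix A matches our formulation with that of [1], and Appendix B records what remains true without convexity. The proof does not depend on either appendix.

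*Notation*

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a pair $\mathbf Z=(\mathbf D,\mathbf X)$ we put $\|\mathbf Z\|_F^2=\|\mathbf D\|_F^2+\|\mathbf X\|_F^2$ and $p(\mathbf Z)=\mathbf D\mathbf X$. Iteration numbers appear in square brackets. A *continuum* is a compact connected set with more than one point.

## II. Dictionary Learning with the Majorization Method

### A. Objective and Surrogate Functions

Given training data $\mathbf Y\in\mathbb R^{d\times L}$, the objective is

$$\phi(\mathbf D,\mathbf X)=\|\mathbf Y-\mathbf D\mathbf X\|_F^2+G(\mathbf X)+H(\mathbf D),\tag{1}$$

where $\mathbf D\in\mathscr D\subset\mathbb R^{d\times N}$ and $\mathbf X\in\mathbb R^{N\times L}$. In [1], the set $\mathscr D$ is given by a bound on the Frobenius norm or on the column norms. The sparsity measure is $G(\mathbf X)=\lambda\sum_{i,j}|x_{ij}|$ with $\lambda>0$. The penalty $H$ is zero or the joint sparsity penalty $\theta\sum_j\|\mathbf d_j\|_q$, with $\theta\ge0$ and $q\ge1$.

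Through each admissible pair $\mathbf Z=(\mathbf D,\mathbf X)$ pass two *slices*,

$$\Delta_X(\mathbf Z)=\{\mathbf D\}\times\mathbb R^{N\times L},\qquad \Delta_D(\mathbf Z)=\mathscr D\times\{\mathbf X\}.$$

On either slice the surrogate of [1] is

$$\psi_c(\mathbf W,\mathbf Z)=\phi(\mathbf W)+c\|\mathbf W-\mathbf Z\|_F^2-\|p(\mathbf W)-p(\mathbf Z)\|_F^2.\tag{2}$$

We call $c>0$ *valid* for $\Delta_X(\mathbf Z)$ if $c\ge\|\mathbf D\|^2$, and valid for $\Delta_D(\mathbf Z)$ if $c\ge\|\mathbf X\|^2$. For a valid $c$ and any $\mathbf W$ in the slice, $\|p(\mathbf W)-p(\mathbf Z)\|_F^2\le c\|\mathbf W-\mathbf Z\|_F^2$. Hence

$$\phi(\mathbf W)\le\psi_c(\mathbf W,\mathbf Z)\le\phi(\mathbf W)+c\|\mathbf W-\mathbf Z\|_F^2.\tag{3}$$

### B. Generalized Block Relaxation

The algorithm starts from any admissible $\mathbf Z^{[0]}$. Step $n$ selects a slice $\Delta^{[n]}$ through $\mathbf Z^{[n]}$ and a constant $c^{[n]}$ valid for it, and sets

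$$\mathbf Z^{[n+1]}\in\arg\min_{\mathbf W\in\Delta^{[n]}}\psi_{c^{[n]}}(\mathbf W,\mathbf Z^{[n]}).\tag{4}$$

It is a *coefficient step* if the slice is $\Delta_X$, and a *dictionary step* if the slice is $\Delta_D$.

***Hypotheses* II.1.**

- (H1) $\mathscr D$ is nonempty, compact and convex. The functions $G$ and $H$ are finite, nonnegative and convex on their matrix spaces, and $G(\mathbf X)\to\infty$ as $\|\mathbf X\|_F\to\infty$.
- (H2) There are numbers $\underline c$ and $\overline c$ with $0<\underline c\le c^{[n]}\le\overline c<\infty$ for all $n$.
- (H3) For some $m$, every $m$ consecutive steps include a step of each kind.

By (H1), $\phi$ is continuous with compact sublevel sets, so by (3) the minimum in (4) is attained. All the choices of $\mathscr D$, $G$ and $H$ listed above satisfy (H1). The theorem of [1] concerns one augmented function with two fixed constants $c_X$ and $c_D$, which satisfy (H2). Hypothesis (H3) is essential periodicity.

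### C. Previously Suggested Convergence Proofs

The proof in [1] treats the algorithm as exact minimization over four blocks. It takes asymptotic regularity and the fixed-point property from Fiorot and Huard [5], and connectedness from [6].

Razaviyayn, Hong and Luo [7] analyze general block majorization using uniqueness of the block minimizers, subsequences and directional derivatives. Their theorem is applied to dictionary learning in [8].

The steps (4) are also block proximal gradient steps. Xu and Yin [9] show that limit points of such methods minimize a multiconvex objective in each block. They treat essentially periodic orders in [10, Theorem 2.3], which is the shortest earlier argument that we know for the present algorithm. Bolte, Sabach and Teboulle [11] give a related analysis that includes connectedness of the limit set. Under their own step-size conditions, these three works also obtain convergence of the whole sequence from the Kurdyka–Łojasiewicz inequality. That stronger conclusion is not needed for the theorem of [1], and we do not reprove it.

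We borrow three ideas.

- Lemma III.1 is Ostrowski's classical theorem on limit sets [12].
- Lemma III.2 is the proximal gradient inequality of Beck and Teboulle [13, Lemma 2.3], in the form given for surrogates by Mairal [14, Lemma 2.1]. Mairal uses a general comparison point to get rates for convex problems, and turns to directional derivatives for non-convex ones. We keep the general comparison point in the non-convex problem, one slice at a time.
- The shift of indices in Step 2 below is the one used in [10].

## III. Convergence Study of the Algorithm

### A. Asymptotically Regular Sequences

***Lemma* III.1.** *Let $\{\mathbf Z^{[n]}\}$ be a bounded sequence in a Euclidean space with $\|\mathbf Z^{[n+1]}-\mathbf Z^{[n]}\|_F\to0$. Its set $T$ of accumulation points is nonempty, compact and connected, and $\operatorname{dist}(\mathbf Z^{[n]},T)\to0$.*

*Proof:* The set $T$ is closed and bounded. Every subsequence has an accumulation point, so $T$ is nonempty and no subsequence stays at a fixed positive distance from it.

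Suppose that $T$ is the disjoint union of nonempty compact sets $A$ and $B$. The function $f=\operatorname{dist}(\cdot,A)-\operatorname{dist}(\cdot,B)$ is negative on $A$ and positive on $B$. Hence $f(\mathbf Z^{[n]})<0\le f(\mathbf Z^{[n+1]})$ for infinitely many $n$. Along these indices, $|f(\mathbf Z^{[n]})|\le2\|\mathbf Z^{[n+1]}-\mathbf Z^{[n]}\|_F\to0$. So $f$ vanishes at some point of $T$, a contradiction. ■

### B. The Three-Point Inequality

***Lemma* III.2.** *Assume (H1). Let $\Delta$ be a slice through $\mathbf Z$, let $c$ be valid for it, and let $\mathbf Z^+$ minimize $\psi_c(\cdot,\mathbf Z)$ over $\Delta$. Then, for all $\mathbf W\in\Delta$,*

$$\phi(\mathbf Z^+)+c\|\mathbf W-\mathbf Z^+\|_F^2\le\phi(\mathbf W)+c\|\mathbf W-\mathbf Z\|_F^2.\tag{5}$$

*Proof:* Put $h(\mathbf W)=\psi_c(\mathbf W,\mathbf Z)-c\|\mathbf W-\mathbf Z^+\|_F^2$. On $\Delta$ the product $p$ is linear in the free block, so the second-order terms of the four squared norms in $h$ cancel in pairs. Thus $h$ is an affine function plus the penalties, and it is convex on $\Delta$. For $0<t\le1$, comparing $\mathbf Z^+$ with $(1-t)\mathbf Z^++t\mathbf W$ gives

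$$\begin{aligned}h(\mathbf Z^+)=\psi_c(\mathbf Z^+,\mathbf Z)&\le\psi_c\big((1-t)\mathbf Z^++t\mathbf W,\mathbf Z\big)\\&\le(1-t)h(\mathbf Z^+)+t\,h(\mathbf W)+ct^2\|\mathbf W-\mathbf Z^+\|_F^2.\end{aligned}$$

Subtract $(1-t)h(\mathbf Z^+)$, divide by $t$ and let $t\to0$. This gives $h(\mathbf Z^+)\le h(\mathbf W)$, and the two bounds in (3) turn this into (5). ■

### C. Convergence of Generalized Block-Relaxed Dictionary Learning

***Proposition* III.1.** *Under Hypotheses II.1, the sequence (4) converges to a single point or its distance to a continuum of accumulation points tends to zero. Every accumulation point $\mathbf Z^*=(\mathbf D^*,\mathbf X^*)$ satisfies*

$$\phi(\mathbf Z^*)\le\phi(\mathbf D^*,\mathbf X)\quad\forall\,\mathbf X,\qquad\quad\phi(\mathbf Z^*)\le\phi(\mathbf D,\mathbf X^*)\quad\forall\,\mathbf D\in\mathscr D.\tag{6}$$

*For either slice $\Delta$ through $\mathbf Z^*$ and every $c$ valid for it,*

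$$\psi_c(\mathbf Z^*,\mathbf Z^*)\le\psi_c(\mathbf W,\mathbf Z^*)\quad\forall\,\mathbf W\in\Delta,\tag{7}$$

*and the corresponding update leaves $\mathbf Z^*$ fixed.*

*Proof:* **Step 1: compare with the current iterate.** Taking $\mathbf W=\mathbf Z^{[n]}$ in (5) gives

$$\phi(\mathbf Z^{[n+1]})+\underline c\,\|\mathbf Z^{[n+1]}-\mathbf Z^{[n]}\|_F^2\le\phi(\mathbf Z^{[n]}).\tag{8}$$

The iterates therefore stay in a compact sublevel set. The values of $\phi$ are nonincreasing and nonnegative, so they converge, and (8) forces the steps to zero. Lemma III.1 now gives the first assertion.

**Step 2: compare with a competitor.** Let $\mathbf Z^{[n]}\to\mathbf Z^*$ along a subsequence. Since the steps vanish, advancing each index by less than $m$ does not change the limit. By (H3), we may thus assume that all these indices are coefficient steps. Fix $\mathbf X$ and take $\mathbf W=(\mathbf D^{[n]},\mathbf X)$ in (5):

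$$\phi(\mathbf Z^{[n+1]})\le\phi(\mathbf D^{[n]},\mathbf X)+c^{[n]}\Big(\|\mathbf X-\mathbf X^{[n]}\|_F^2-\|\mathbf X-\mathbf X^{[n+1]}\|_F^2\Big).\tag{9}$$

Along the subsequence, $\mathbf Z^{[n]}$ and $\mathbf Z^{[n+1]}$ both tend to $\mathbf Z^*$, so the bracket tends to zero. As $c^{[n]}\le\overline c$, the limit of (9) is the first inequality in (6). Dictionary steps, with $\mathbf W=(\mathbf D,\mathbf X^{[n]})$, give the second in the same way.

Finally, (6) and (3) give $\psi_c(\mathbf Z^*,\mathbf Z^*)=\phi(\mathbf Z^*)\le\phi(\mathbf W)\le\psi_c(\mathbf W,\mathbf Z^*)$, which is (7). If $\mathbf Z^+$ is an update of $\mathbf Z^*$, then (5) with $\mathbf W=\mathbf Z=\mathbf Z^*$ and (6) give $c\|\mathbf Z^*-\mathbf Z^+\|_F^2\le\phi(\mathbf Z^*)-\phi(\mathbf Z^+)\le0$. ■

Step 2 shows that $\mathbf Z^*$ is a limit along steps of each kind. Fixed constants $c_X$ and $c_D$ used by the algorithm are therefore valid at $\mathbf Z^*$. With these constants, (7) is exactly the pair of inequalities in [1, Proposition B.3].

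## IV. Comparison and Discussion

### A. Comparison with Earlier Proofs

To compare like with like, we remove extrapolation and the other generalizations from the proof in [10] and complete it to the conclusions of Proposition III.1.

| Task | Proof in [1] | Proof in [10], specialized and completed | This paper |
|---|---|---|---|
| Vanishing steps | cited from [5] | descent lemma | (5) with the current iterate |
| Reaching both blocks | cited from [5] | index shift | index shift |
| Varying constants | constants fixed | a further subsequence | boundedness suffices |
| Passing to the limit | cited from [5] | limiting subproblem | (5) with a competitor |
| Optimality for $\phi$ | stated without a separate argument | subdifferential condition, then convexity | no further step |
| Connectedness | cited from [6] | added, as in [11] | Lemma III.1 |

The omitted steps have not been moved into Lemma III.2. Without a uniform margin between the constants and the squared spectral norms, the descent lemma needs the same convexity argument; compare [10, Remark 2.2]. The earlier route applies that argument at one comparison point and must return to convexity after taking the limit. In (9), the two proximal terms cancel in the limit and leave the true objective.

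The saving lies entirely in Step 2, since the rest of the argument is classical. It concerns the complete statement, including (6). If one wanted only (7), with fixed constants, passing to the limit in the subproblem would be about as short.

### B. The Majorization Constants

An implementation may recompute the constants as it runs. The rule "squared spectral norm plus a fixed $\delta>0$" satisfies (H2), because (5) keeps the iterates in a compact sublevel set for any valid constants.

The lower bound in (H2) is automatic once some iterate has $\phi(\mathbf Z^{[k]})<\|\mathbf Y\|_F^2$. Indeed, for $n\ge k$,

$$\|\mathbf D^{[n]}\mathbf X^{[n]}\|_F\ge\|\mathbf Y\|_F-\phi(\mathbf Z^{[k]})^{1/2}>0.$$

Both factors are bounded, so both spectral norms stay away from zero. We make no claim about runs in which the objective never falls below $\|\mathbf Y\|_F^2$ and the constants approach zero. Such runs do not arise with the fixed augmented function of [1].

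The upper bound cannot simply be dropped. In the scalar problem with $Y=0$, $G(x)=|x|$, $H=0$ and $\mathscr D=[-1,1]$, start at $(0,1)$ and take $c^{[n]}=2^{n+1}$. The dictionary remains zero, and a coefficient step at time $n$ lowers $x$ by $2^{-n-2}$. The limit has $x\ge1/2$, whereas the best coefficient is zero.

## V. Conclusions

Under Hypotheses II.1, the convergence theorem of [1] follows from two substitutions in the three-point inequality and an elementary fact about sequences with vanishing steps. The first substitution controls the steps. The second shows directly that neither block can be improved at an accumulation point. Apart from basic properties of compact sets and convex functions, everything used has been proved here.

## Appendix A: Explicit Form of the Updates

Let $\mathbf R=\mathbf Y-\mathbf D\mathbf X$. Up to terms independent of the free block, the surrogate (2) on the two slices equals

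$$c\,\|\mathbf X'-\mathbf X-\mathbf D^T\mathbf R/c\|_F^2+G(\mathbf X')\qquad\text{and}\qquad c\,\|\mathbf D'-\mathbf D-\mathbf R\mathbf X^T/c\|_F^2+H(\mathbf D').$$

For the $\ell_1$ penalty, a coefficient step is soft thresholding at $\lambda/(2c)$. For $H=0$, a dictionary step is a projection onto $\mathscr D$, as in [1, (24), (31)]. For the joint sparsity penalty with $q=2$, the column norms are first shrunk by $\theta/(2c)$, as in [1, (38)]. The threshold printed in [1, (17)] is $\lambda/2$. For fixed $c_X$, that rule is (4) with $\lambda$ replaced by $c_X\lambda$, so it is covered for that objective.

The four-block scheme of [1, (41)] keeps an auxiliary copy of each matrix, equal to it at the start and reset after each update. On the two slices its augmented function is $\psi_{c_X}$ or $\psi_{c_D}$. Its states are $(\mathbf Z^{[n]},\mathbf Z^{[n]})$ and $(\mathbf Z^{[n+1]},\mathbf Z^{[n]})$. Since the steps vanish, its accumulation points are the pairs $(\mathbf Z^*,\mathbf Z^*)$, and Proposition III.1 transfers to it.

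The definition of essential periodicity in [1] uses disjoint windows and implies (H3) with twice the window length. A run that stops at a fixed point can be continued as a constant sequence.

## Appendix B: Non-Convex Constraints and Sparsity Measures

The fixed-norm constraints and the $\ell_p$ penalties with $0<p<1$ mentioned in [1] lie outside its convergence proof. With a margin in the constants, the surrogate form of the conclusion still holds. The argument is the standard one of [10], [11].

***Proposition* B.1.** *Let $\mathscr D$ be nonempty and compact, and let $G$ and $H$ be continuous and nonnegative, with $G$ coercive. Assume (H3). Let the constants $c_X$ and $c_D$ be fixed, and suppose that at every step the constant used exceeds the relevant squared spectral norm by at least a fixed $\delta>0$. Then the sequence (4) converges or approaches a continuum of accumulation points, and each accumulation point satisfies (7) with $c_X$ and $c_D$ on the respective slices.*

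*Proof:* Let $c$ be the constant used at step $n$. For every $\mathbf W\in\Delta^{[n]}$,

$$\phi(\mathbf Z^{[n+1]})+\delta\|\mathbf Z^{[n+1]}-\mathbf Z^{[n]}\|_F^2\le\psi_c(\mathbf Z^{[n+1]},\mathbf Z^{[n]})\le\psi_c(\mathbf W,\mathbf Z^{[n]}).$$

The choice $\mathbf W=\mathbf Z^{[n]}$ gives (8) with $\delta$ in place of $\underline c$, so Step 1 applies. With the subsequences and comparison points of Step 2, the same inequality tends to (7) by continuity. ■
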